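\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PMI}{\textup{[\textbf{PMI}]}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{On interdiction problems with partition matroids:\\ a short proof of the complexity classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the partition matroid interdiction problem, in which a \textit{leader} deletes an independent set of one partition matroid and a \textit{follower} takes a heaviest independent set of another from what remains. Ketkov and Prokopyev proved that the problem is strongly $NP$-hard. They also showed that, on $n$ elements, it is solvable in $O(n^{k_f+1})$ operations for a fixed number $k_f$ of follower's constraints, and in $O(n^{2k_l+1})$ operations for a fixed number $k_l$ of leader's constraints. We give a short, elementary proof of this entire classification. Hardness holds because set packing is a special case. Both algorithms come from one classical formula, which replaces the follower's problem by the choice of one threshold per group. Choosing all thresholds at once leaves a greedy computation, and choosing them one at a time leaves the knapsack recursion. The proof needs neither linear programming nor structural properties of the leader's optimal decisions, and it improves the second bound to $O(n^{k_l+2})$.
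\end{abstract}

\section{Introduction}
\subsection{Motivation and background}\label{subsec:motivation}

Interdiction problems ask how much a limited attack can worsen the optimum of an optimization problem. The attacker, or \textit{leader}, blocks some elements of a ground set, and the \textit{follower} optimizes over the rest. In the \textit{partition matroid interdiction} (PMI) problem, each player has its own partition of the same $n$ weighted elements into groups, and may use only a prescribed number of elements from each group. The leader has $k_l$ groups and the follower has $k_f$. The follower collects as much weight as it can, and the leader wants this amount to be small.

The main result of Ketkov and Prokopyev \cite{KP}, summarized in their Table~1, is the following classification.
\begin{itemize}
\item[(A)] The PMI problem is strongly $NP$-hard, even for binary weights \cite[Theorem~1]{KP}.
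\item[(B)] For fixed $k_f$, it is solvable in $O(n^{k_f+1})$ arithmetic operations. If the leader has an arbitrary matroid whose independence test costs $\varphi(n)$, the bound becomes $O(n^{k_f+1}\varphi(n))$ \cite[Theorem~2 and Corollary~1]{KP}.
\item[(C)] For fixed $k_l$, it is solvable in $O(n^{2k_l+1})$ arithmetic operations and $O(n^{k_l+1})$ space \cite[Theorem~3]{KP}.
\end{itemize}
Our aim is to prove all three statements by a simpler argument.

\subsection{Related literature}

\textbf{The original proof.} In \cite{KP}, each statement has its own method. Statement (A) is obtained from the independent set problem, with one element for every vertex--edge pair. For (B), the follower's problem is relaxed using the integrality of matroid polyhedra and then dualized, and the dual is analyzed on each interval between consecutive weights. For (C), a dynamic program chooses the leader's action on a whole follower's group in one step. There are exponentially many such actions, so an exchange argument is used to discard most of them. The remaining state--action pairs are counted, and the follower's problem is solved for each pair.

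\textbf{Thresholds.} The formula in Lemma~\ref{lem:threshold} is classical; see, e.g., Ogryczak and Tamir \cite{OT}. Enumerating its threshold is a standard device in $k$-sum optimization \cite{PA} and robust optimization \cite{BS}. Goerigk and Lendl \cite{GL} extend the device to robust problems with a fixed number of separately budgeted regions, which closely parallels (B). They also prove hardness results when the number of regions is unbounded.

\textbf{Knapsack recursions for interdiction.} Weninger and Fukasawa \cite[Corollary~2.8]{WF} interdict a partition matroid under one knapsack constraint of capacity $C$ in time $O(k_f n^2 C)$. Their recursion uses additional state variables to track the follower's replacement elements, together with a composition result for direct sums. They remark that their framework can carry several budgets, so an exponent $k_l+O(1)$ in (C) is implicit in their work. To approximate knapsack interdiction, Weninger \cite{W} dualizes a fixed number of follower's constraints, which leaves the leader with a knapsack problem. Section~\ref{subsec:dp} takes the same step for one group at a time.

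\subsection{Our approach and contributions}

The simplification rests on the observation that thresholds remain useful when $k_f$ is not fixed. The threshold vectors are then too many to enumerate, but each threshold can be forgotten as soon as its group has been processed. While it is held fixed, every element of the group has a cost of its own, and the leader only decides whether to block that element or to pay for it. One lemma therefore gives both (B) and (C); see Table~\ref{tab:comparison}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|P{7cm}|P{6cm}}
 & Proof in \cite{KP} & Proof below\\ \hline
(A) & incidence matrix with zero-weight entries; two separate implications & set packing as a special case; one identity of optimal values\\
(B) & integrality; strong duality; interval analysis; greedy algorithm & Lemma~\ref{lem:threshold}; greedy algorithm\\
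(C) & recursion over subsets; exchange argument; count of actions; inner optimization & Lemma~\ref{lem:threshold}; two-term knapsack recursion
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

Our proofs relate to those of \cite{KP} as follows:
\begin{itemize}
\item The reduction for (A) keeps their mechanism, but dispenses with the graph and the zero-weight elements. All weights and capacities equal $1$.
\item The algorithm for (B) is theirs. Its justification is reduced to one inequality and its equality case.
\item For (C), we also record the leader's budgets between groups, but pass through each group by a different argument. It takes $O(n^{k_l+2})$ operations, which matches their bound for $k_l=1$ and improves it for every $k_l\ge2$.
\end{itemize}
Only two outside results are used: the $NP$-hardness of set packing and the correctness of the matroid greedy algorithm. Each is stated where it is needed.

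Section~\ref{sec:general} formulates the problem and proves (A). Sections~\ref{subsec:threshold} and~\ref{subsec:dp} prove (B) and (C). For completeness, Section~\ref{subsec:greedy} derives the one remaining theorem of \cite{KP}, which concerns a greedy leader.

\textbf{Notation.} We write $u^+=\max\{u,0\}$ and $w(S)=\sum_{i\in S}w_i$. Inequalities between vectors are coordinatewise. Constants in $O(\cdot)$ may depend on the parameter that is fixed.

\section{General case: problem formulation and its complexity}\label{sec:general}
\subsection{Problem formulation}

Let $N$ be a set of $n\ge1$ elements with weights $\beta_i\ge0$. Let $L_1,\dots,L_{k_l}$ and $F_1,\dots,F_{k_f}$ be the leader's and the follower's partitions of $N$, with capacities $l_j,f_k\in\{0,\dots,n\}$. Empty groups can be discarded, so we assume $k_l,k_f\le n$. The leader blocks a set from
\[
\mathcal I=\{X\subseteq N:\ |X\cap L_j|\le l_j \text{ for all } j\},
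\]
after which the follower earns
\[
\psi_k(X)=\max\{\beta(Y):\ Y\subseteq F_k\setminus X,\ |Y|\le f_k\}
\]
from group $F_k$. The problem is to find a set $X$ that attains
\[
\PMI:\qquad \OPT=\min_{X\in\mathcal I}\psi(X),\qquad\text{where }\ \psi(X)=\sum_{k=1}^{k_f}\psi_k(X).
\]

\subsection{Proof of $NP$-hardness}

The \textit{set packing} problem asks for the largest number $\nu$ of pairwise disjoint sets among given finite sets $S_1,\dots,S_m$. It is $NP$-hard \cite{Karp}.

\begin{theorem}\label{thm:hard}
\PMI{} is strongly $NP$-hard, even if all weights and capacities equal $1$.
\end{theorem}

\begin{proof}
Take $N=\{(j,k): j\in S_k\}$, grouped by $j$ for the leader and by $k$ for the follower, with all weights and capacities equal to $1$. The follower earns $1$ from each group $F_k\not\subseteq X$ and nothing from the others. A union of groups $F_k$ can be blocked exactly when no $j$ occurs in it twice, that is, when the corresponding sets $S_k$ are pairwise disjoint. Hence $\OPT=m-\nu$.
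\end{proof}

To recover the instance in \cite[Theorem~1]{KP}, let $S_k$ be the set of edges at vertex $k$ of a graph, so that $\nu$ is the independence number. Then add the pairs $(j,k)$ with $j\notin S_k$ at weight zero, which does not change $\OPT$.

\section{Polynomially solvable cases}
\subsection{Threshold-based algorithm}\label{subsec:threshold}

For a follower's group $F_k$ and a \textit{threshold} $t\ge0$, define
\[
g_k(X,t)=f_k\,t+\sum_{i\in F_k\setminus X}(\beta_i-t)^+,
\qquad
T_k=\{0\}\cup\{\beta_i: i\in F_k\}.
\]

\begin{lemma}\label{lem:threshold}
For every $X\subseteq N$ we have $\psi_k(X)=\min_{t\ge0}g_k(X,t)$, and the minimum is attained in $T_k$.
\end{lemma}

\begin{proof}
Let $Y$ consist of the $f_k$ heaviest elements of $F_k\setminus X$, or of all its elements if there are fewer. For every $t\ge0$,
\[
\psi_k(X)=|Y|\,t+\sum_{i\in Y}(\beta_i-t)\le g_k(X,t).
\]
If $Y=F_k\setminus X$, equality holds for $t=0$. Otherwise $|Y|=f_k$, and we let $t$ be the largest weight in $F_k\setminus(X\cup Y)$. Then $\beta_i-t$ is nonnegative on $Y$ and nonpositive on the rest of $F_k\setminus X$, so equality holds again.
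\end{proof}

Summing over $k$, with thresholds taken from $\{0\}\cup\{\beta_i:i\in N\}$, gives the reformulation in \cite[Theorem~2]{KP}.

Next, we recall the matroid greedy algorithm \cite{Edmonds}. Given a matroid with nonnegative weights, scan its elements in any order of non-increasing weight, and keep each element that preserves independence. The result is an independent set of maximum weight.

\begin{theorem}\label{thm:follower}
For fixed $k_f$, \PMI{} is solvable in $O(n^{k_f+1})$ operations. If $\mathcal I$ is the family of independent sets of any matroid whose independence test costs $\varphi(n)$, then $O(n^{k_f+1}\varphi(n))$ operations suffice.
\end{theorem}

\begin{proof}
For $\mathbf t\in T_1\times\dots\times T_{k_f}$ and $i\in F_k$, put $w^{\mathbf t}_i=(\beta_i-t_k)^+$. Applying Lemma~\ref{lem:threshold} to every group and exchanging the minima over $X$ and $\mathbf t$ gives
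\begin{equation}\label{eq:enum}
\OPT=\min_{\mathbf t}\Big\{\sum_{k}f_kt_k+w^{\mathbf t}(N)-\max_{X\in\mathcal I}w^{\mathbf t}(X)\Big\}.
\end{equation}
We run the greedy algorithm for each of the at most $(n+1)^{k_f}$ vectors $\mathbf t$, and return the set $X$ found for the best one. By the lemma, $\psi(X)\le\sum_k g_k(X,t_k)=\OPT$.

Each $F_k$ is sorted once by $\beta$. This also sorts it by every $w^{\mathbf t}$, so a run consists of merging $k_f$ sorted lists in $O(n)$ operations and making $n$ independence tests. For a partition matroid, one counter per group reduces a test to $O(1)$ operations.
\end{proof}

\subsection{Dynamic programming-based algorithm}\label{subsec:dp}

We now fix $k_l$ and choose the thresholds one at a time, inside Bellman's knapsack recursion \cite{Bellman}. Let $\mathbf a(X)=(|X\cap L_j|)_{j}$ be the budget used by $X$, and let $\mathbf l=(l_j)_j$. A \textit{table} is a function of the integer vectors $\mathbf r$ with $\mathbf 0\le\mathbf r\le\mathbf l$, so it has $O(n^{k_l})$ entries. We read every table as $+\infty$ at vectors with a negative coordinate.

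\begin{theorem}\label{thm:leader}
For fixed $k_l$, \PMI{} is solvable in $O(n^{k_l+2})$ operations and $O(n^{k_l+1})$ space.
\end{theorem}

\begin{proof}
Define the tables
\[
V_k(\mathbf r)=\min\{\psi_1(X)+\dots+\psi_k(X):\ X\subseteq F_1\cup\dots\cup F_k,\ \mathbf a(X)\le\mathbf r\},
\]
so that $V_0=0$ and $V_{k_f}(\mathbf l)=\OPT$. Given $V_{k-1}$, write $F_k=\{i_1,\dots,i_p\}$ and compute, for each $t\in T_k$,
\begin{equation}\label{eq:knapsack}
\begin{aligned}
U^t_0(\mathbf r)&=V_{k-1}(\mathbf r)+f_k\,t,\\
U^t_s(\mathbf r)&=\min\big\{U^t_{s-1}\big(\mathbf r-\mathbf a(\{i_s\})\big),\ \ U^t_{s-1}(\mathbf r)+(\beta_{i_s}-t)^+\big\},\qquad s=1,\dots,p.
\end{aligned}
\end{equation}
The first branch blocks $i_s$ and the second pays for it. Unrolling \eqref{eq:knapsack} and applying Lemma~\ref{lem:threshold}, we obtain
\begin{align*}
\min_{t\in T_k}U^t_p(\mathbf r)
&=\min_{Z\subseteq F_k}\ \min_{t\in T_k}\big\{V_{k-1}(\mathbf r-\mathbf a(Z))+g_k(Z,t)\big\}\\
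&=\min_{Z\subseteq F_k}\big\{V_{k-1}(\mathbf r-\mathbf a(Z))+\psi_k(Z)\big\}=V_k(\mathbf r).
\end{align*}
In total, \eqref{eq:knapsack} fills at most $\sum_k(|F_k|+1)^2\le4n^2$ tables at $O(1)$ operations per entry, which gives the time bound.

We store all tables $V_k$, with a minimizing $t$ for each entry, but keep the tables $U^t_s$ for only one pair $(k,t)$ at a time. Thus $O(n)$ tables are held at once. To recover an optimal set, start from $\mathbf r=\mathbf l$. For $k=k_f,\dots,1$, rerun \eqref{eq:knapsack} with the threshold stored at $V_k(\mathbf r)$, follow the minimizing branches from $U^t_p(\mathbf r)$ to read off the blocked set $Z\subseteq F_k$, and subtract $\mathbf a(Z)$ from $\mathbf r$. This stays within both bounds.
\end{proof}

Since $k_l+2\le2k_l+1$, Theorems~\ref{thm:hard}--\ref{thm:leader} establish (A)--(C). If both parameters are fixed, the faster of the two algorithms takes $O(n^{\min\{k_l+1,\,k_f\}+1})$ operations.

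\subsection{Greedy algorithm}\label{subsec:greedy}

A \textit{greedy leader} starts from $X=\emptyset$. As long as some element can be added to $X$ without leaving $\mathcal I$, it adds one that decreases $\psi$ the most, with arbitrary tie-breaking. The next statement is \cite[Theorem~4]{KP}. It is not needed for the classification.

\begin{theorem}\label{thm:greedy}
Suppose that $k_f=1$ and the weights are distinct. Then the greedy leader finds an optimal set, whichever matroid defines $\mathcal I$.
\end{theorem}

\begin{proof}
Let $B$ be the output of the matroid greedy algorithm for the weights $\beta$. With a single threshold, the same scanning order is valid for every $w^{\mathbf t}$. Hence $B$ attains every inner maximum in \eqref{eq:enum} and is optimal. Adding elements never increases $\psi$, so it suffices to show that the greedy leader reaches an optimal set at some step.

Suppose its current set $X$ is a proper initial segment of $B$. The next element $b$ of $B$ is the heaviest element that can be added to $X$. Take $Y$ and $t$ from the equality case of Lemma~\ref{lem:threshold}. Blocking an element $i\in Y$ costs the follower $\beta_i-t$, and blocking any other element costs it nothing. In both cases $\psi$ decreases by $(\beta_i-t)^+$.

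If $\beta_b>t$, then $b$ is the unique best choice, and the leader continues along $B$. If $\beta_b\le t$, then all elements of $B\setminus X$ weigh at most $t$. As the weights are distinct, all positive weights in $Y$ exceed $t$. Therefore $\psi(B)\ge\beta(Y\setminus B)=\psi(X)$, and $X$ is already optimal.
\end{proof}

\section{Conclusion}

The classification of Ketkov and Prokopyev follows from two facts: the PMI problem contains set packing, and the follower's profit in a group is the minimum of at most $n+1$ affine functions of the leader's decision. The second fact reduces each tractable case to a textbook algorithm.

The proof of Theorem~\ref{thm:leader} never uses the disjointness of the sets $L_j$. It therefore applies unchanged to any fixed number of cardinality constraints on the leader. This covers a leader's laminar matroid with a fixed number of constraints, one of the cases left open in the conclusion of \cite{KP}.

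\end{document}
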